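# A Short Proof for Explicit Secret Sharing from Correlated Randomness and Rate-Limited Public Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer and a group of participants observe a memoryless source, and the dealer may send one public message of limited rate. Sultana and Chou gave an explicit polar coding scheme with which any prescribed access structure can share a strongly secure secret in this model. We prove their achievability theorem with a different scheme and a short, elementary analysis. Blocks of logarithmic length are processed with affine hash functions whose seed runs through all its values. One Vandermonde matrix then removes both the remaining errors and the remaining leakage. The scheme is deterministic, applies to all finite alphabets, and needs no more public communication than theirs. After a quasi-linear precomputation, it takes $O(N\log N)$ word operations on $N$ samples. The result is asymptotic: the source and the access structure are fixed, and the proved gap to the target rate is $O((\log N)^{-1/4})$.

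## I. Introduction

In the secret sharing schemes of Shamir [1] and Blakley [2], a dealer hands out shares so that qualified coalitions can compute a secret and unqualified coalitions remain ignorant of it. The shares travel over private links. Source models [3] replace these links by two other resources: correlated observations, and a channel that everyone can read. We study the case in which only the dealer uses this channel, at a limited rate. Achievable secret rates follow from the random coding argument of Tavangaran, Boche, and Schaefer [4]. The main theorem of Sultana and Chou [5, Th. 1] is that an explicit scheme achieves these rates.

### A. Contributions

We give a simpler proof of that theorem, by means of another scheme.

The proof in [5] starts from source polarization and controls the distribution of a randomized quantizer. It bounds the entropy of dependent blocks through a second, auxiliary quantizer, and serves all qualified sets by an inductive chaining construction. It then passes to smooth min-entropy, hashes, and amortizes the hash seed. The second auxiliary random variable requires another pass through the construction.

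Our proof has two steps and uses no result of [5].

1. We define a family of short codes whose error and leakage are small on average. The analysis uses only type counting and pairwise independence. Both auxiliary random variables and all coalitions are treated at once, and the quantizer need not approximate any distribution.
2. We run every code of the family, on independent blocks, and multiply the vector of keys by a Vandermonde matrix. A few outputs are published and the others form the secret. A single inequality, (14), bounds both the error probability and the leakage.

The proof also gives somewhat more. The dealer's alphabet and the auxiliary alphabets may be any finite sets, whereas [5] treats binary alphabets and indicates an extension to prime sizes. No local or public randomness is used. The communication constraint has one maximum over qualified sets in place of a sum of two maxima.

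The price is slow convergence. Our bounds require a block length exponential in a power of the inverse rate gap, so we do not propose the scheme as a practical replacement for polar codes. The theorem of [5] makes no claim about the speed of convergence.

### B. Related works

To our knowledge, [5] is the only earlier explicit construction for arbitrary access structures with rate-limited communication. Polar schemes for two-party key generation appear in [6], [7]. The use of two auxiliary random variables under a rate constraint goes back to Csiszár and Narayan [8].

Our tools are known, and the contribution is the way they are combined. Quantizing to a typical sequence with a prescribed hash value, and sending further hash bits, is the Wyner–Ziv code of Muramatsu and Miyake [9]; see also [10]. Key extraction by universal hashing [11] is the leftover hash lemma [12], [13]. Concatenation is due to Forney [14], and using every inner code in place of a selected one is due to Justesen [15]. Concatenation has been applied to explicit channel codes in [16], to Slepian–Wolf coding in [17], and to key generation from Gaussian sources in [18].

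Lemma 3 below is an instance of indistinguishability amplification, due to Maurer, Pietrzak, and Renner [19] and extended to threshold combiners by Lanzenberger and Maurer [20]. The combiner here is a linear resilient function [21]. We include a direct proof.

### C. Organization of the paper

Sections II and III fix the notation and the model, and Section IV contains the results. The family of short codes is introduced in Section V and analyzed in Section VI. Section VII builds the full scheme from it. Section VIII concludes.

## II. Notation

Logarithms are in base 2. We write $[t]\triangleq\{1,\dots,t\}$, $[a]^+\triangleq\max(a,0)$, and $X^{1:n}\triangleq(X^1,\dots,X^n)$. The variational distance is $\mathbb V(p,p')\triangleq\sum_z|p(z)-p'(z)|$. For a random variable $K$ with values in $\mathcal K$, let

$$d(K|W)\triangleq\sum_{k,w}\Big|p_{KW}(k,w)-\frac{p_W(w)}{|\mathcal K|}\Big|.$$

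If the pairs $(K,W)$ and $(K',W')$ are independent, the triangle inequality gives $d(KK'|WW')\le d(K|W)+d(K'|W')$. For distributions on a finite set $\mathcal Z$, we have [22, Lemma 2.7]

$$\mathbb V(p,p')\le\lambda\le\tfrac12\quad\Longrightarrow\quad|H(p)-H(p')|\le\lambda\log(|\mathcal Z|/\lambda).\tag{1}$$

Implied constants may depend on the source, the access structure, and the auxiliary random variables. The probabilities and entropies of these fixed variables are treated as given constants. Complexity is counted in operations on words of $O(\log N)$ bits, including table look-ups.

## III. Problem Statement

We use the model of [5], without the restriction to a binary $X$. Let $p_{XY_{[J]}}$ be a memoryless source on finite alphabets $\mathcal X$ and $\mathcal Y_{[J]}\triangleq\mathcal Y_1\times\dots\times\mathcal Y_J$. The dealer holds $X^{1:N}$, and a coalition $\mathcal T\subseteq[J]$ holds $Y_{\mathcal T}^{1:N}\triangleq(Y_j^{1:N})_{j\in\mathcal T}$.

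The qualified coalitions form a monotone family $\mathbb A$, and the unqualified ones form a family $\mathbb U$ disjoint from $\mathbb A$. Both are nonempty. If secrecy is required only against a reader of the public channel, take $\mathbb U=\{\emptyset\}$.

**Definition 1.** A scheme of length $N$ and public rate $R_p$ specifies

- a public message $M=f(X^{1:N})$, taking at most $2^{NR_p}$ values;
- a secret $S=h(X^{1:N})$ in a finite set $\mathcal S$;
- an estimate $\hat S(\mathcal A)=g_{\mathcal A}(M,Y_{\mathcal A}^{1:N})$ for each $\mathcal A\in\mathbb A$.

**Definition 2.** A sequence of schemes of public rate $R_p$, with lengths $N\to\infty$, achieves $R_s$ if $\liminf\frac1N\log|\mathcal S|\ge R_s$ and

$$\max_{\mathcal A\in\mathbb A}\mathbb P[\hat S(\mathcal A)\ne S]\to0,\qquad\text{(Reliability)}\tag{2}$$

$$\max_{\mathcal U\in\mathbb U}I(S;MY_{\mathcal U}^{1:N})\to0,\qquad\text{(Strong Security)}\tag{3}$$

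$$\log|\mathcal S|-H(S)\to0.\qquad\text{(Secret Uniformity)}\tag{4}$$

## IV. Main Results

### A. Secret Sharing

**Theorem 1.** *Let $U,V$ take finitely many values, with $U-V-X-Y_{[J]}$ a Markov chain, and let*

$$R_p\ge\max_{\mathcal A\in\mathbb A}I(V;X|Y_{\mathcal A}).$$

*The deterministic schemes of Section VII have public rate $R_p$ and achieve*

$$R_s=\Big[\min_{\mathcal A\in\mathbb A}I(V;Y_{\mathcal A}|U)-\max_{\mathcal U\in\mathbb U}I(V;Y_{\mathcal U}|U)\Big]^+.$$

*Along their sequence of lengths $N$, the secret rate is at least $R_s-O((\log N)^{-1/4})$, and the quantities in (2)–(4) are at most $2^{-\Omega(N/\log^2N)}$. After a deterministic precomputation of $N(\log N)^{O(1)}$ operations, which does not involve the observations, encoding and decoding take $O(N\log N)$ operations.*

*Proof.* See Section VII, which builds on Theorem 2 of Section V. ∎

**Corollary 1** (the rates of [5, Th. 1]). *The conclusions of Theorem 1 hold for every finite-valued pair with $U-V-X-Y_{[J]}$ and*

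$$R_p\ge\max_{\mathcal A\in\mathbb A}I(U;X|Y_{\mathcal A})+\max_{\mathcal A\in\mathbb A}I(V;X|UY_{\mathcal A}),$$

*and in particular for a pair that maximizes $R_s$ under this constraint.*

*Proof.* For each $\mathcal A$, the Markov chain gives $I(V;X|Y_{\mathcal A})=I(U;X|Y_{\mathcal A})+I(V;X|UY_{\mathcal A})$. ∎

A constant $U$ gives the rates of [5, Prop. 1]. Taking also $V=X$ gives the achievability part of [5, Cor. 1].

### B. Application to Secret-Key Generation

Suppose that a sender, a receiver, and an eavesdropper observe a finite memoryless source $(X,Y,Z)$. By [8, Th. 2.6], the one-way secret-key capacity at public rate $R_p>0$ is the maximum of $I(V;Y|U)-I(V;Z|U)$ over finite-valued pairs with $U-V-X-(Y,Z)$ and $I(V;X)-I(V;Y)\le R_p$.

**Corollary 2.** *The schemes of Theorem 1 achieve this capacity, with strong secrecy and no pre-shared secret.*

*Proof.* Take $(Y_1,Y_2)=(Y,Z)$, $\mathbb A=\{\{1\},\{1,2\}\}$, and $\mathbb U=\{\{2\}\}$. Since $I(V;X|Y_{\mathcal A})=I(V;X)-I(V;Y_{\mathcal A})$, both extrema over $\mathbb A$ in Theorem 1 are attained at $\{1\}$. ∎

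## V. Auxiliary Result

Fix $U,V$ as in Theorem 1. Replacing $V$ by $(U,V)$ changes neither rate in that theorem. We may therefore assume that $U=\pi(V)$ for a function $\pi$ on the alphabet $\mathcal V$ of $V$. Define

$$H_1\triangleq\max_{\mathcal A\in\mathbb A}H(V|Y_{\mathcal A}),\qquad H_2\triangleq\max_{\mathcal A\in\mathbb A}H(V|UY_{\mathcal A}),$$

$$R_c\triangleq H_1-H(V|X)=\max_{\mathcal A\in\mathbb A}I(V;X|Y_{\mathcal A}).$$

A constant secret achieves $R_s=0$, so we assume $R_s>0$. Then

$$R_s=\min_{\mathcal U\in\mathbb U}H(V|UY_{\mathcal U})-H_2.\tag{5}$$

For a block length $n$, which is always taken sufficiently large, set

$$\Delta\triangleq n^{3/4},\qquad m\triangleq n\big\lceil\log(2|\mathcal V||\mathcal X||\mathcal Y_{[J]}|)\big\rceil,\qquad\ell\triangleq\lfloor nR_s-20\Delta\rfloor.$$

**Theorem 2.** *For each seed $\theta\in\{0,1\}^{6m}$, Algorithm 1 below maps $X^{1:n}$ to a message $M_\theta$ of $nR_c+O(\Delta)$ bits and a key $K_\theta$ of $\ell$ bits. Algorithm 2 maps $(M_\theta,Y_{\mathcal A}^{1:n})$ to an estimate $\hat K_{\theta,\mathcal A}$. There is $\epsilon_n=2^{-\Omega(n^{1/3})}$ such that, on average over a uniform seed,*

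$$\mathbb E_\theta\,\mathbb P[\hat K_{\theta,\mathcal A}\ne K_\theta]\le\epsilon_n\qquad\text{for all }\mathcal A\in\mathbb A,\tag{6}$$

$$\mathbb E_\theta\,d(K_\theta|M_\theta Y_{\mathcal U}^{1:n})\le\epsilon_n\qquad\text{for all }\mathcal U\in\mathbb U.\tag{7}$$

Both algorithms scan $\mathcal V^n$. This will be affordable because $n=\Theta(\log N)$ in the final scheme.

## VI. Proof of Theorem 2

The dealer looks for a sequence $v$, typical with its observation, such that a hash of $\pi(v)$ and a hash of $v$ both begin with zeros. It publishes the remaining bits of these two hashes and keeps a third hash as the key. For security it is enough to count the source sequences that can lead to a given $v$, so the rule that chooses among several candidates does not matter.

### A. Notation

In this section $u,v,x,y,z,w$ denote sequences of length $n$, and $\pi$ acts letter by letter. Let $\tau\triangleq n^{-1/3}$. A tuple of sequences is *typical* if its joint type is within variational distance $2\tau$ of the distribution of the corresponding random variables. Deleting components, or adjoining $\pi(v)$ to a tuple that contains $v$, preserves typicality. The encoder uses the smaller tolerance $\tau$:

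$$T(x)\triangleq\{v\in\mathcal V^n:\ \mathbb V(\text{type of }(v,x),\,p_{VX})\le\tau\}.$$

### B. Preliminary Results

Both lemmas are standard.

**Lemma 1.** *Let $W,W'$ be tuples of the variables $U,V,X,Y_1,\dots,Y_J$.*

1. *For each $w'$, at most $2^{nH(W|W')+\Delta}$ sequences $w$ make $(w,w')$ typical.*
2. *If $(w,w')$ is typical, the coordinate permutations that fix $w'$ take $w$ to at least $2^{nH(W|W')-\Delta}$ distinct sequences. Hence $p(w|w')\le2^{-nH(W|W')+\Delta}$ whenever $p(w')>0$.*

*Proof.* There are $n^{O(1)}$ joint types. The orbit in part 2 is a conditional type class, whose elements are equally likely given $w'$. Its size is $2^{n\hat H+O(\log n)}$, where $\hat H$ is the empirical conditional entropy [22, Lemmas 2.2 and 2.5]. For a typical pair, (1) gives $n|\hat H-H(W|W')|=O(n\tau\log n)=o(\Delta)$. ∎

**Lemma 2.** *Let $\phi$ be a random map from a finite set to $\{0,1\}^k$, $k\ge0$, whose values are uniform and pairwise independent.*

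1. *For a nonempty set $B$, $\ \mathbb P[0^k\notin\phi(B)]\le(2^k-1)/|B|$.*
2. *Let $B_1,\dots,B_D$ be disjoint sets, and let $0\le P(v)\le\rho$ with $\sum_vP(v)\le1$. Then*

$$\mathbb E\sum_{j\in[D]}\sum_{s\in\{0,1\}^k}\Big|\sum_{v\in B_j}P(v)\big(\mathbf 1\{\phi(v)=s\}-2^{-k}\big)\Big|\le\sqrt{D2^k\rho}.$$

*Proof.* The number of zeros of $\phi$ in $B$ has mean $|B|2^{-k}$ and variance $|B|2^{-k}(1-2^{-k})$, so part 1 is Chebyshev's inequality. In part 2, the innermost sum has mean zero and variance at most $2^{-k}\sum_{v\in B_j}P(v)^2$. These $D2^k$ variances add up to at most $\rho$, and the Cauchy–Schwarz inequality gives the claim. ∎

### C. Coding Scheme

Define the lengths

$$a\triangleq\lceil n(H_1-H_2)\rceil,\qquad a_0\triangleq\big[\lceil nH(U|X)-3\Delta\rceil\big]^+,$$

$$b\triangleq\lceil nH_2+9\Delta\rceil,\qquad b_0\triangleq\big[\lceil nH(V|UX)-3\Delta\rceil\big]^+.$$

If $\mathcal A$ attains $H_2$, then $H_1-H_2\ge H(U|Y_{\mathcal A})\ge H(U|X)$. Also $H_2\ge H(V|UX)$. Thus $a_0\le a\le m$, $b_0\le b\le m$, and $\ell\le m$. Since $U$ is a function of $V$,

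$$a_0+b_0\ge nH(V|X)-6\Delta.\tag{8}$$

Embed $\mathcal V^n$ and $\pi(\mathcal V)^n$ in $\mathrm{GF}(2^m)$ by writing their letters in binary, and read $\theta$ as six field elements $\theta_1,\dots,\theta_6$. With $(\cdot)_k$ denoting the first $k$ bits, let

$$\alpha(u)\triangleq(\theta_1u+\theta_2)_a,\qquad\beta(v)\triangleq(\theta_3v+\theta_4)_b,\qquad\gamma(v)\triangleq(\theta_5v+\theta_6)_\ell.$$

For a uniform seed these three maps are independent, and each has uniform, pairwise independent values.

Call $v$ a *codeword* if $\alpha(\pi(v))$ begins with $a_0$ zeros and $\beta(v)$ begins with $b_0$ zeros. Its *label* consists of the remaining bits of these two strings. The label has $a+b-a_0-b_0=nR_c+O(\Delta)$ bits.

> **Algorithm 1 (Encoding of $x$).** Let $\tilde v$ be the lexicographically first codeword in $T(x)$. Output its label as $M_\theta$, and $\gamma(\tilde v)$ as $K_\theta$. If there is no such codeword, output zeros.

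> **Algorithm 2 (Decoding of $M_\theta$ and $y_{\mathcal A}$).** Let $\hat v$ be the lexicographically first codeword with label $M_\theta$ such that $(\hat v,y_{\mathcal A})$ is typical. Output $\gamma(\hat v)$. If there is no such codeword, output zeros.

### D. Proof of Equations (6) and (7)

Take $\theta$ uniform and independent of the source. Let $\mathcal G$ be the event that $\tilde v$ exists and $(\tilde v,X^{1:n},Y_{[J]}^{1:n})$ is typical. Note that $\mathcal G$, $\tilde v$, and $M_\theta$ do not depend on $\gamma$.

*1) Probability of $\mathcal G$.* If $(V^{1:n},X^{1:n})$ is i.i.d. with law $p_{VX}$, then $V^{1:n}\in T(X^{1:n})$ except with probability $2^{-\Omega(n\tau^2)}$, by Hoeffding's inequality. So $T(X^{1:n})$ is empty with at most this probability.

Fix $x$ with $T(x)\ne\emptyset$. The set $T(x)$ is invariant under the permutations that fix $x$. By Lemma 1, part 2,

$$|\pi(T(x))|\ge2^{nH(U|X)-\Delta},\qquad|T(x)\cap\pi^{-1}(u)|\ge2^{nH(V|UX)-\Delta}\quad\text{for }u\in\pi(T(x)).$$

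Either $a_0=0$ or $a_0\le nH(U|X)-2\Delta$. In both cases Lemma 2, part 1, shows that, except with probability $2^{-\Delta}$, some $u\in\pi(T(x))$ has $\alpha(u)$ beginning with $a_0$ zeros. Fix $\alpha$ and such a $u$. The same argument, applied to $\beta$, finds a codeword in $T(x)\cap\pi^{-1}(u)$ except with probability $2^{-\Delta}$.

Finally, fix $\theta$ and $x$ for which $\tilde v$ exists. The letters of $Y_{[J]}^{1:n}$ are conditionally independent. The expected type of $(\tilde v,x,Y_{[J]}^{1:n})$ is the type of $(\tilde v,x)$ multiplied by $p_{Y_{[J]}|X}$, which is within $\tau$ of $p_{VXY_{[J]}}$ because $V-X-Y_{[J]}$. By Hoeffding's inequality, the type is within $\tau$ of its expectation except with probability $2^{-\Omega(n\tau^2)}$. Altogether,

$$\mathbb P[\mathcal G^c]\le2^{-\Omega(n^{1/3})}.\tag{9}$$

*2) Proof of (6).* Fix $\mathcal A$, $x$, and $y_{\mathcal A}$. If $\mathcal G$ occurs and the decoder errs, then some codeword $v\in T(x)$ has the same two hash values as some $v'\ne v$ that is typical with $y_{\mathcal A}$. That is, $\alpha(\pi(v'))=\alpha(\pi(v))$ and $\beta(v')=\beta(v)$.

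For a fixed pair $(v,v')$, the probability over $\theta$ that $v$ is a codeword and both equalities hold is $2^{-a_0-b_0-b}$ if $\pi(v')=\pi(v)$. It is $2^{-a_0-b_0-a-b}$ otherwise. Hence

$$\begin{aligned}\mathbb P[\hat K_{\theta,\mathcal A}\ne K_\theta,\ \mathcal G\mid x,y_{\mathcal A}]&\overset{(a)}\le2^{nH(V|X)+\Delta-a_0-b_0}\big(2^{nH_2+\Delta-b}+2^{nH_1+\Delta-a-b}\big)\\&\overset{(b)}\le2^{7\Delta}\cdot2\cdot2^{-8\Delta},\end{aligned}$$

where $(a)$ is the union bound, with Lemma 1, part 1, counting the choices of $v$ and of the two kinds of $v'$, and $(b)$ follows from (8) and the definitions of $a$ and $b$. With (9), this proves (6).

*3) Proof of (7).* Fix $\mathcal U$ and write $Z\triangleq Y_{\mathcal U}$. For fixed $\alpha,\beta$ and $z$ with $p(z)>0$, let

$$P_z(v)\triangleq\mathbb P[\mathcal G,\ \tilde v=v\mid Z^{1:n}=z].$$

Only sequences $x$ for which $(v,x,z)$ is typical contribute to $P_z(v)$. The two parts of Lemma 1 bound their number and their probabilities, so

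$$P_z(v)\le2^{nH(X|VZ)+\Delta}\,2^{-nH(X|Z)+\Delta}=2^{n(H(V|X)-H(V|Z))+2\Delta}\triangleq\rho,\tag{10}$$

where the equality expands $I(V;X|Z)$ in two ways, using $V-X-Z$.

Let $D_z$ be the number of distinct labels of codewords with $P_z(v)>0$. For such a codeword, $u=\pi(v)$ is typical with $z$, and $\alpha(u)$ begins with $a_0$ zeros. On average over $\alpha$, at most $2^{nH(U|Z)+\Delta-a_0}$ sequences $u$ have these two properties. Each accounts for at most $2^{b-b_0}$ labels. By (8) and $b\le nH_2+10\Delta$,

$$\mathbb E_\theta D_z\le2^{n(H(U|Z)+H_2-H(V|X))+17\Delta}.\tag{11}$$

Since $H(V|Z)-H(U|Z)=H(V|UZ)$, Equations (10), (11), and (5) give

$$2^\ell\rho\,\mathbb E_\theta D_z\le2^{\ell-nR_s+19\Delta}\le2^{-\Delta}.\tag{12}$$

Therefore

$$\begin{aligned}\mathbb E_\theta\,d(K_\theta|M_\theta Z^{1:n})&\overset{(a)}\le2\,\mathbb P[\mathcal G^c]+\sum_zp(z)\,\mathbb E_\theta\sqrt{D_z2^\ell\rho}\\&\overset{(b)}\le2\,\mathbb P[\mathcal G^c]+2^{-\Delta/2}.\end{aligned}$$

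In $(a)$, we split the joint distribution according to $\mathcal G$. The part on $\mathcal G^c$ contributes at most twice its mass. To the part on $\mathcal G$ we apply Lemma 2, part 2, for fixed $\alpha,\beta,z$, with $\phi=\gamma$ and the support of $P_z$ partitioned by label. Step $(b)$ follows from Jensen's inequality and (12). With (9), this proves (7). ∎

## VII. Proof of Theorem 1

We first assume $R_p>0$. The boundary case $R_p=0$ is treated in Section VII-C.

### A. Coding Scheme

Define

$$c\triangleq\lceil10m/\ell\rceil,\qquad q\triangleq2^{c\ell},\qquad t\triangleq q-1,\qquad r\triangleq\lfloor t/n\rfloor,\qquad N_0\triangleq tcn.$$

Since $R_s>0$, we have $c=O(1)$. Also $2^{10m}\le q\le2^{11m}$, so $n=\Theta(\log N_0)$ and $r=\Theta(N_0/\log^2N_0)$. Let $\omega$ be a primitive element of $\mathrm{GF}(q)$.

*Encoding.* Divide the first $N_0$ samples into $t$ groups, each made of $c$ blocks of length $n$. In group $i\in[t]$, apply Algorithm 1 to every block, using the binary expansion of $i\bmod2^{6m}$ as the seed. Let $M_i$ collect the $c$ messages, and read the $c$ keys as one element $K_i\in\mathrm{GF}(q)$. Compute

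$$F_j\triangleq\sum_{i=1}^t\omega^{ij}K_i,\qquad j\in[t-r].$$

The public message and the secret are

$$M\triangleq(M_1,\dots,M_t,F_1,\dots,F_{2r}),\qquad S\triangleq(F_{2r+1},\dots,F_{t-r}).$$

*Decoding.* A qualified set applies Algorithm 2 to every block and obtains estimates $\hat K_1,\dots,\hat K_t$. It finds the vector within Hamming distance $r$ of these estimates that is consistent with $F_1,\dots,F_{2r}$, and computes the secret from it. If there is no such vector, it outputs zeros.

We use one property of the matrix $(\omega^{ij})$, whose rows are indexed by $j$. By the Vandermonde determinant,

$$\text{any $k$ columns of its first $k$ rows are linearly independent.}\tag{13}$$

With $k=2r$, this shows that the vector sought by the decoder is unique. Finding it is syndrome decoding of a Reed–Solomon code.

### B. Coding Scheme Analysis

**Lemma 3.** *Let $(K_i,W_i)$, $i\in[t]$, be independent pairs of finite-valued random variables with $K_i\in\mathrm{GF}(q)$. Write $K\triangleq(K_i)_{i\in[t]}$ and $W\triangleq(W_i)_{i\in[t]}$. Let $\Phi$ be a $(t-r)\times t$ matrix in which any $t-r$ columns are linearly independent. Then*

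$$d(\Phi K|W)\le\sum_{I\subseteq[t],\,|I|>r}\ \prod_{i\in I}d(K_i|W_i).$$

*Proof.* Write $p_{K_iW_i}(k_i,w_i)=p_{W_i}(w_i)/q+e_i(k_i,w_i)$. Then $e_i$ has $\ell_1$ norm $d(K_i|W_i)$, and $\sum_{k_i}e_i(k_i,w_i)=0$ for every $w_i$. Multiplying out gives $p_{KW}=\sum_{I\subseteq[t]}\nu_I$, where

$$\nu_I(k,w)\triangleq\prod_{i\in I}e_i(k_i,w_i)\prod_{i\notin I}\frac{p_{W_i}(w_i)}q.$$

So $(\Phi K,W)$ has distribution $\sum_I\bar\nu_I$, where $\bar\nu_I(s,w)\triangleq\sum_{k:\Phi k=s}\nu_I(k,w)$.

If $|I|\le r$, every choice of $(k_i)_{i\in I}$ extends to exactly $q^{r-|I|}$ solutions of $\Phi k=s$. Hence

$$\bar\nu_I(s,w)=q^{r-t}\prod_{i\notin I}p_{W_i}(w_i)\prod_{i\in I}\sum_{k_i}e_i(k_i,w_i).$$

This equals $q^{r-t}p_W(w)$ for $I=\emptyset$, and zero for $1\le|I|\le r$. Each remaining $\bar\nu_I$ has $\ell_1$ norm at most that of $\nu_I$, which is $\prod_{i\in I}d(K_i|W_i)$. ∎

Fix $\mathcal A\in\mathbb A$ and $\mathcal U\in\mathbb U$. Let $W_i$ consist of $M_i$ and the observations of $\mathcal U$ in group $i$. Distinct blocks are independent, because the seeds are constants.

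Let $(\varepsilon_i)_{i\in[t]}$ be either of the sequences $(\mathbb P[\hat K_i\ne K_i])_{i\in[t]}$ and $(d(K_i|W_i))_{i\in[t]}$. Both quantities are subadditive over the $c$ blocks of a group, and each seed is used in at most $q2^{-6m}$ groups. Theorem 2 therefore gives $\sum_i\varepsilon_i\le cq\epsilon_n=o(r)$. For large $n$,

$$\sum_{|I|>r}\prod_{i\in I}\varepsilon_i\le2^{-r}\prod_{i=1}^t(1+2\varepsilon_i)\le2^{-r}e^{2cq\epsilon_n}\le2^{-r/2}.\tag{14}$$

*1) Analysis of Security and Uniformity.* Let $F\triangleq(F_1,\dots,F_{t-r})$. By (13) with $k=t-r$, Lemma 3, and (14), we have $d(F|W)\le2^{-r/2}$. Hence

$$\begin{aligned}\log|\mathcal S|-H(S)+I(S;MY_{\mathcal U}^{1:N_0})&=(t-3r)\log q-H(S|WF_1\cdots F_{2r})\\&\overset{(a)}\le(t-r)\log q-H(F|W)\\&\overset{(b)}\le O(N_0)\,2^{-r/2},\end{aligned}$$

where $(a)$ follows from the chain rule and $H(F_1\cdots F_{2r}|W)\le2r\log q$. Step $(b)$ applies (1) to $p_{FW}$ and $q^{r-t}p_W$, which are distributions on a set of size $2^{O(N_0)}$. This proves (3) and (4).

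*2) Analysis of Reliability.* The decoder is correct unless $\hat K_i\ne K_i$ for more than $r$ indices $i$. These events are independent, so the union bound and (14) give $\mathbb P[\hat S(\mathcal A)\ne S]\le2^{-r/2}$. This proves (2).

*3) Rates.* The secret has $(t-3r)c\ell=N_0(R_s-O(n^{-1/4}))$ bits. The message has

$$L=tc\,(nR_c+O(\Delta))+2rc\ell=N_0(R_c+O(n^{-1/4}))$$

bits. Take $N\triangleq\max(N_0,\lceil L/R_p\rceil)$ and leave the last $N-N_0$ samples unused. They are independent of everything above, so they do not affect security. The public rate constraint now holds exactly. Since $R_p\ge R_c$, we have $N=N_0(1+O(n^{-1/4}))$, which gives the rate and error bounds of Theorem 1.

*4) Complexity.* In the precomputation, we construct $\mathrm{GF}(2^m)$ and $\mathrm{GF}(q)$. For each field we factor the order of the multiplicative group by trial division, test the binary polynomials of the required degree for primitivity, and store tables of logarithms and powers. This takes $q(\log q)^{O(1)}$ operations, and afterwards a field operation costs $O(1)$.

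We also tabulate Algorithms 1 and 2. There are $2^{6m}$ seeds and at most $2^{2m}$ labels. There are at most $2^m$ pairs made of an observed block and a candidate $v$. So the tables take $2^{9m}n^{O(1)}=o(q)$ operations to fill. Since $q\le N$, the whole precomputation costs $N(\log N)^{O(1)}$.

With these tables, all short blocks are processed in $O(N)$ operations. For the outer code we use standard algorithms [23], [24]. Let $\mathsf M(k)=O(k\log k\log\log k)$ be the cost of multiplying polynomials of degree $k$. The vector $F$ is part of a discrete Fourier transform of length $t$, which costs $O(\mathsf M(t))$ by the chirp transform. Correcting $r$ errors takes a bounded number of such transforms and one fast Euclidean algorithm, of cost $O(\mathsf M(r)\log r)$. Since $t=O(N/\log N)$ and $r\log r=O(t)$, the total is within $O(N\log N)$.

### C. The Case $R_p=0$

Here $I(V;X|Y_{\mathcal A})=I(V;Y_{\mathcal A}|X)=0$ for every $\mathcal A\in\mathbb A$. Thus the finite-valued random variable $C\triangleq p_{V|X}(\cdot|X)$ equals $p_{V|Y_{\mathcal A}}(\cdot|Y_{\mathcal A})$ almost surely. It is therefore known to the dealer and to every qualified set. By (5), $H_2\ge H(V|UX)$, and the Markov chain $V-C-(X,Y_{[J]})$, every $\mathcal U\in\mathbb U$ satisfies

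$$R_s\le I(V;X|UY_{\mathcal U})\le I(V;X|Y_{\mathcal U})=I(V;C|Y_{\mathcal U})\le H(C|Y_{\mathcal U}).$$

Run the scheme of Section VII-A with $X$ and $V$ both replaced by $C$, with $U$ constant, and with $N=N_0$. It achieves the secret rate $\min_{\mathcal U}H(C|Y_{\mathcal U})\ge R_s$. The dealer need not send $M$, since each qualified set can run the encoder itself, and withholding $M$ cannot increase the leakage. This completes the proof of Theorem 1. ∎

## VIII. Concluding Remarks

For finite memoryless sources, the secret rates of [5] can be achieved explicitly and deterministically with three affine hash functions and one Vandermonde matrix. The access structure enters the encoder only through the lengths $a$, $b$, and $\ell$, which is why no chaining over qualified sets is needed.

Our communication constraint comes from decoding the two auxiliary sequences jointly. For a fixed pair $(U,V)$, it is strictly weaker than that of [5] exactly when no single qualified set attains both maxima in Corollary 1. We have not determined whether the optimized secret rate can be strictly larger, and we prove no converse. It would be interesting to find an equally short proof for a scheme whose block length is polynomial in the inverse rate gap.
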